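\documentclass[aps,prx,nofootinbib,onecolumn,a4paper]{revtex4-2}

\usepackage{amssymb,amsthm,amsfonts,amsmath}
\usepackage[hidelinks]{hyperref}
\usepackage{bm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Property}{Property}
\newtheorem{fact}{Fact}

\begin{document}
\title{Universal self-correcting memory in deep Boltzmann machines without spurious states}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A Boltzmann machine can be built so that the points of a given data set are its only energy local minima.
The known construction spends one hidden neuron per data point, and its attraction basins are tiny.
Here we prove that both costs can be avoided whenever the data can be retrieved efficiently by any means at all.
Given a Boolean circuit that computes a retrieval rule, we construct a machine with two hidden layers that implements the rule and has exactly one local minimum per data point.
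Its size and weights are polynomial in the size of the circuit, while the data points may be exponentially many and arbitrarily correlated.
The minima are separated by extensive energy barriers.
Each of them is restored exactly, in any update order, after an adversary flips a fixed fraction of all the neurons, hidden ones included.
The minima can also be given any efficiently computable probabilities.
Finally, we show that Hebbian weights summed over the stored patterns cannot achieve this.
\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}
Hopfield networks~\cite{hopfield} and Boltzmann machines (BMs)~\cite{ackley} store information in the valleys of an energy landscape.
Ideally there is one deep and wide valley for each item of the data, and no other place where the dynamics can get stuck.
Actual models are far from this picture.
The Hebbian Hopfield network has spurious minima, and turns into a spin glass when it is overloaded~\cite{amit}.
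Similar ruggedness makes BMs hard to sample and train, which led Ref.~\cite{rapid} to regularise their weights in order to control the number of minima.

Grzybowski \textit{et al.}~\cite{source} proved that such control is compatible with universal representation.
For any reflection-symmetric data set $\Omega$ they gave a restricted BM whose local minima are one pattern per data point, with arbitrary probabilities.
They also pointed out two limitations.
First, the machine has $|\Omega|$ hidden neurons, and they expected that deep machines could store structured data with far fewer.
Second, the attraction basins are very small: from a visible configuration that is not stored, the dynamics searches at random until it meets a stored one.
These limitations leave open a basic question.
\emph{Which data sets can be given the ideal landscape by a machine of reasonable size?}

In this work we answer this question, up to polynomial factors.
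We describe the data by a \emph{retrieval rule}, a map that sends every cue to a data point and fixes the data points.
If a Boolean circuit of size $s$ computes the rule, we construct a deep BM with $N$ neurons and integer weights, both bounded by a polynomial in $s$, with the following features (Theorem~\ref{thm:memory}).
\begin{itemize}
\item It has one local minimum per data point and no others. From any configuration, the zero-temperature dynamics reaches one of them in polynomial time.
\item The barrier between any two minima is proportional to $N$, in units of the largest field that a neuron can feel.
\item Each minimum is restored after any set of fewer than $\delta N$ neurons is flipped. The constant $\delta>0$ does not depend on the data.
\item A cue presented to the visible layer retrieves the data point that the rule prescribes.
\end{itemize}
The condition on the data is also necessary, since a machine of polynomial size and weights can be simulated by a circuit of polynomial size.
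Theorem~\ref{thm:representing} adds prescribed probabilities.
Theorem~\ref{thm:hebb} shows that one feature of Ref.~\cite{source} has to be given up: the weights cannot be Hebbian sums over the stored patterns.

The difficulty is that robustness and the absence of spurious states work against each other.
A machine with fewer neurons than data points has to compute whether its state encodes a data point.
This computation must survive $\delta N$ errors, and repeating each neuron does not help, because the errors can all fall on the copies of the output gate.
Error-correcting codes and probabilistically checkable proofs do provide the required rigidity.
However, the energy that counts their violated constraints may have local minima of its own, even very close to the ground states.
We remove these by storing two copies of a proof, so that one copy can be rewritten at no energy cost while the other one holds the barrier.

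Section~\ref{sec:prevwork} reviews earlier results, and Section~\ref{sec:prelim} gives the definitions and the tools that we import.
The machine is constructed and the theorems are proved in Section~\ref{sec:proofs}.
Section~\ref{sec:discussion} treats their consequences and limits, and Section~\ref{sec:summary} concludes.

\section{Related work}\label{sec:prevwork}
Restricted BMs with exponentially many hidden neurons are universal approximators~\cite{leroux}, but some simple distributions are beyond those of polynomial size and weights~\cite{martens}.
Universal spin models reproduce the low-energy spectrum of any other spin system~\cite{cubitt}, and deep BMs~\cite{dbm} with two hidden layers do so efficiently~\cite{reinhart}.
These results concern ground states and equilibrium distributions.
They do not control the remaining local minima, nor the basins.
The closest result to ours is that of Ref.~\cite{source}, described above.

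Dense associative memories reach exponential capacity with large basins~\cite{krotov,demircigil}, but their standard two-body form uses one hidden neuron per pattern~\cite{krotov2021}.
Exponentially many states with few hidden neurons are obtained in Ref.~\cite{kafraj} through distributed hidden representations.
Hillar and Tran~\cite{hillar} store cliques robustly in a pairwise network.
Chaudhuri and Fiete~\cite{chaudhuri} use expander codes to store exponentially many states, with linear error correction, in a sparse network of linear size.
For these particular families of states their networks are much smaller than ours.
However, they do not store a prescribed data set to the exclusion of every other stable state.

Our proof draws on three lines of work in complexity theory.
First, symmetric networks with hidden neurons and polynomial weights simulate circuits of polynomial size when they start from a prepared state~\cite{orponen}.
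Second, the reductions of Krentel~\cite{krentel} and of Sch\"affer and Yannakakis~\cite{schaffer} control all the local optima of a search problem.
From them we take the idea of a weakly coupled circuit that prepares the next improving move.
Neither line protects the network against errors.
Third, Hirahara and Ohsaka~\cite{hirahara} and Guruswami \textit{et al.}~\cite{guruswami} use probabilistically checkable proofs to create extensive barriers in reconfiguration problems.
Keeping several copies of the encoded data and its proofs, with a selector that exempts the copy being rewritten, is an idea of Ref.~\cite{guruswami}.
The question there is whether some low-energy path joins two solutions.
Here we need every downhill path, from every configuration, to end in a pattern.

\section{Preliminaries and notation}\label{sec:prelim}
A BM assigns to each configuration $\bm\sigma\in\{-1,1\}^N$ the energy
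\begin{equation}
    E(\bm\sigma)=-\sum_{i<j}W_{ij}\sigma_i\sigma_j-\sum_i b_i\sigma_i,
    \label{eq:energy}
\end{equation}
and a probability proportional to $e^{-E(\bm\sigma)}$.
Our \emph{deep} BMs have a layer $\bm v$ of $V$ visible neurons and two hidden layers.
Every non-zero weight joins the first hidden layer to one of the other two layers.
We measure energies against the largest possible local field,
\begin{equation}
    \Lambda=\max_i\Big(|b_i|+\sum_j|W_{ij}|\Big).
\end{equation}
One flip changes the energy by at most $2\Lambda$, and $|E|\le\Lambda N$.

A \emph{local minimum} is a configuration whose energy no single flip lowers.
Points on a plateau count as local minima, so excluding spurious minima is a stronger requirement here than in Ref.~\cite{source}.
A \emph{descent} is any sequence of energy-lowering flips, continued until a local minimum is reached.
When some neurons are \emph{clamped}, both notions refer to flips of the other neurons.
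If no flip leaves the energy unchanged, zero-temperature Gibbs sampling performs a descent.
This includes the usual layer-by-layer scheme, because the neurons that it updates together are not coupled.

During the construction we use bits $x_i=(1+\sigma_i)/2$, and we allow the energy to be any multilinear polynomial in them.
Its \emph{norm} $\|\cdot\|$ is the sum of the moduli of the coefficients of its non-constant monomials.
The \emph{load} of a neuron is the same sum over the monomials that contain that neuron.
The energy has \emph{resolution} $g$ if all its coefficients are integer multiples of $g$.
The value of a multilinear polynomial at a point $\bm p$ with coordinates in $[0,1]$ is its average over independent bits with means $p_i$.
We write $[\,\cdot\,]$ for the indicator of a statement and $d(\cdot,\cdot)$ for the Hamming distance.

A \emph{retrieval rule} is a map $D:\{0,1\}^V\to\{0,1\}^V$ with $D\circ D=D$.
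Its \emph{data set} $\Omega$ is its image, which is also its set of fixed points.
We assume that $D$ is computed by a circuit of size $s$, with gates of at most two inputs.
The size counts inputs and gates, so $s\ge V$.
By adding idle gates, we may assume that $s$ exceeds any given absolute constant.
From now on, ``polynomial'' means bounded by a fixed power of $s$.

We use two known results.
The first is the existence of good error-correcting codes, for instance those of Ref.~\cite{spielman}.
\begin{fact}\label{fact:code}
There is a constant $0<\zeta<\frac12$ with the following property.
For every $s$ there are a length $n\ge s$ with $n=O(s)$, an encoder $c:\{0,1\}^s\to\{0,1\}^n$ and a decoder $\mathrm{Dec}$, both running in polynomial time, such that $\mathrm{Dec}(\bm x)=\omega$ whenever $d(\bm x,c(\omega))\le\zeta n$.
\end{fact}
We apply the code to strings of $V$ bits, padding them with zeros and discarding the padding after decoding.
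We set $r=\lfloor\zeta n/8\rfloor$.
Then $r\ge\zeta n/10$, and distinct codewords are at distance greater than $16r$.

The second result is the existence of probabilistically checkable proofs of proximity~\cite{bghsv,dinur}.
See Ref.~\cite{chen} for a statement that includes the efficient computation of the proof.
\begin{fact}\label{fact:pcp}
For every $\alpha>0$ there are an integer $q\geq3$ and a polynomial-time algorithm that converts any circuit $\Phi$, with input $\bm x\in\{0,1\}^n$, into a list of checks.
Each check is a Boolean function of at most $q$ bits of $\bm x$ and of an auxiliary string $\bm\pi$.
If $\Phi(\bm x)=1$, all checks pass for a string $\bm\pi(\bm x)$ that is computable from $\Phi$ and $\bm x$ in polynomial time.
If $\bm x$ is at distance greater than $\alpha n$ from every input accepted by $\Phi$, then at least half of the checks fail for every $\bm\pi$.
\end{fact}
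We take $\alpha=\zeta/10$, so $q$ is an absolute constant.
For a string $\bm y$ of at least $n$ bits, $d_\omega(\bm y)$ denotes the distance between its first $n$ bits and $c(\omega)$.

\begin{lemma}\label{lem:cert}
One can construct in polynomial time $m$ checks on strings $\bm y\in\{0,1\}^L$, each reading at most $q$ bits, and a circuit $\omega\mapsto\bm y^\omega$, with the following properties.
The string $\bm y^\omega$ begins with $c(\omega)$.
The fraction $\rho(\bm y)$ of failed checks is zero if and only if $\bm y=\bm y^\omega$ for some $\omega\in\Omega$.
If $\rho(\bm y)<\frac14$, then $d_\omega(\bm y)\le r$ for some $\omega\in\Omega$.
\end{lemma}
\begin{proof}
Let $\Phi(\bm x)=[\,\bm x=c(D(\mathrm{Dec}\,\bm x))\,]$, which accepts exactly the codewords of elements of $\Omega$.
Take a circuit that computes both $\Phi(\bm x)$ and $\bm\pi(\bm x)$.
The string $\bm y$ has one bit for each input of this circuit, followed by one bit for each gate, and $\bm y^\omega$ lists their values on the input $c(\omega)$.
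We include one check for the correctness of each gate, and one for the condition that the output of $\Phi$ is $1$.
These all pass exactly on the strings $\bm y^\omega$ with $\omega\in\Omega$.
We add the checks of Fact~\ref{fact:pcp}, which also pass on those strings, and repeat them equally often until they form at least half of the list.
If $\rho(\bm y)<\frac14$, fewer than half of them fail, so $d_\omega(\bm y)\le\alpha n\le r$ for some $\omega\in\Omega$.
\end{proof}

\section{Construction and proofs}\label{sec:proofs}
The construction has three stages.
We first define an energy with interactions of bounded order, and determine its minima and barriers in Properties~\ref{prop:controller}--\ref{prop:barrier}.
Property~\ref{prop:layers} converts it into a deep BM without creating minima.
Property~\ref{prop:clones} then spreads the weights evenly over the neurons.

The \emph{core} of the machine, with configuration $\bm x$, consists of the visible neurons $\bm v$, two \emph{registers} $\bm y,\bm z\in\{0,1\}^L$, a \emph{mask} $\bm u\in\{0,1\}^n$, a \emph{selector} $\mu$ and a \emph{switch} $\lambda$.
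We regard the mask as a subset of $\{1,\dots,n\}$.
The \emph{active} register is $\bm y$ if $\mu=1$ and $\bm z$ if $\mu=0$, and the other one is \emph{passive}.
Fix a constant $0<\theta\le\zeta^2/200$ whose inverse is an integer, and define
\begin{align}
    \tau&=\frac1n\sum_{i=1}^n(1-u_i)[y_i\neq z_i]+\frac{(|\bm u|-r)(|\bm u|-r-1)}{n^2},\label{eq:tau}\\
    S_0&=\mu\,\rho(\bm y)+(1-\mu)\Big(\rho(\bm z)+\frac1{2m}\Big)+\tau,\label{eq:S0}\\
    S&=\lambda S_0+(1-\lambda)\theta.\label{eq:S}
\end{align}
Only the active register is checked.
The term $\tau$ ties the passive register to it, except on about $r$ masked positions.
The switch turns everything off at the price $\theta$.

All the terms above are non-negative on binary configurations.
The polynomial $S$ has degree at most $q+2$ and resolution $g_0=\theta/(2mn^2)$.
Its norm is bounded by an absolute constant, because $\rho$ is an average of functions of $q$ bits and both terms of $\tau$ have bounded coefficient sums.
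For each $\omega\in\Omega$, it vanishes on the configuration
\begin{equation}
    \bm x^\omega:\qquad \bm v=\omega,\quad \bm y=\bm z=\bm y^\omega,\quad \bm u=\{1,\dots,r\},\quad \mu=\lambda=1.
\end{equation}

The energy $S$ has large plateaus, which we tilt towards a \emph{target} configuration $T(\bm x)$.
The target depends only on some of the neurons, which we say are \emph{read}.
\begin{itemize}
\item If $\lambda=0$, the read neurons are $\lambda$ and $\bm v$. We put $\omega=D(\bm v)$ and $Z=\emptyset$.
\item If $\lambda=1$, the read neurons are $\lambda$, $\mu$ and the active register. We obtain $\omega$ by applying $D\circ\mathrm{Dec}$ to the first $n$ bits of that register, and $Z$ is the set of positions where these bits differ from $c(\omega)$.
\end{itemize}
If $|Z|\le r$, let $\bm u^*$ be $Z$ completed to $r$ elements with the smallest available positions.
Otherwise let $\bm u^*=\{1,\dots,r\}$.
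In $T(\bm x)$ the read neurons keep their values, the mask is $\bm u^*$, and every other neuron takes its value in $\bm x^\omega$.
In particular $T(\bm x^\omega)=\bm x^\omega$.

We compute $T$ by a circuit with polynomially many gates, each with at most three inputs.
They are numbered $k=1,\dots,K$ in order of evaluation.
The circuit begins with one gate for each core neuron $i$, with inputs $\lambda$, $\mu$ and $x_i$, which returns $x_i$ if that neuron is read and $0$ otherwise.
The later gates use only the results of other gates.
Thus \emph{flipping an unread neuron does not change the value of any gate}.

The \emph{controller} has a value neuron $a_k$ and a flag $f_k$ for each gate.
Let $e_k$ be the indicator that $a_k$ differs from the result of applying gate $k$ to the neurons that carry its inputs.
Let $\bm a_{\rm out}$ be the value neurons of the output gates, and let $R$ be the number of core neurons plus one.
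With $f_0\equiv1$, we set
\begin{align}
    G&=\sum_{k=1}^K\Big(R(1-f_k)+2Rf_k\sum_{l\le k}e_l+f_{k-1}e_k\Big)+f_K\,d(\bm x,\bm a_{\rm out}),\label{eq:G}\\
    U&=S+\varepsilon G.
\end{align}
The polynomial $G$ is non-negative, and has integer coefficients, polynomial norm and degree at most five.
We take $g_0/\varepsilon$ to be an integer of polynomial size and larger than $\|G\|$, so that no flip changes $\varepsilon G$ by as much as $g_0$.
One more upper bound on $\varepsilon$ is imposed after Property~\ref{prop:layers}.

\begin{Property}\label{prop:controller}
If no flip of a controller neuron lowers $U$, then all flags are on and every $a_k$ has the true value of gate $k$ on the input $\bm x$.
In this case $G=d(\bm x,T(\bm x))$, and flipping an unread core neuron towards $T(\bm x)$ lowers $G$ by one.
\end{Property}
\begin{proof}
The controller neurons appear only in $G$.
The coefficient of $f_k$ is $-R+2R\sum_{l\le k}e_l$ plus a number in $[0,R)$.
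It is negative if $e_1=\dots=e_k=0$ and positive otherwise.
Hence $f_k=[e_1=\dots=e_k=0]$.

Suppose that $k$ is the first index with $e_k=1$.
Then $f_{k-1}=1$ and $f_k=\dots=f_K=0$.
The neuron $a_k$ appears only in $\bm a_{\rm out}$ and in the $e_l$ with $l\ge k$, so the only term of Eq.~\eqref{eq:G} that currently depends on it is $f_{k-1}e_k$.
Flipping $a_k$ lowers $G$ by one, a contradiction.
So all $e_k$ vanish, all flags are on, and $G=d(\bm x,T(\bm x))$.
Flipping an unread neuron keeps all $e_k$ equal to zero, and changes only this distance.
\end{proof}

\begin{Property}\label{prop:minima}
In every local minimum of $U$ the core configuration is $\bm x^\omega$ for some $\omega\in\Omega$, and $U=0$.
If $\bm v$ is clamped to an arbitrary value and $\lambda$ is clamped to $0$, every local minimum has $\bm y=\bm y^{D(\bm v)}$ and $U=\theta$.
\end{Property}
\begin{proof}
By the choice of $\varepsilon$ and Property~\ref{prop:controller}, a local minimum satisfies two conditions:
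\begin{itemize}
\item[(A)] no flip of an unclamped core neuron lowers $S$;
\item[(B)] every flip of an unread neuron towards $T(\bm x)$ strictly raises $S$.
\end{itemize}
In the clamped case the clamped neurons are exactly the read ones, so (B) holds there too.

Suppose that $\lambda=0$.
Then $S$ does not depend on the other neurons, and (B) gives $\bm x=T(\bm x)$.
Hence $\bm y=\bm y^{D(\bm v)}$, $U=\theta$ and $S_0=0$.
This proves the claim for the clamped case.
If $\lambda$ is not clamped, turning it on lowers $S$, which contradicts (A).

Suppose now that $\lambda=1$.
Condition (A), applied to $\lambda$, gives $S_0\le\theta<\frac14$.
By Lemma~\ref{lem:cert}, the first $n$ bits of the active register are within distance $r$ of the codeword of an element of $\Omega$.
The decoder returns that element and $D$ fixes it, so it is the $\omega$ that defines the target.
Therefore $|Z|\le r$ and $Z\subseteq\bm u^*$.

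Call a bit of a register \emph{wrong} if it differs from the same bit of $\bm y^\omega$.
The passive register enters $S$ only through $\tau$.
Correcting its bit $i$ leaves $\tau$ unchanged if $i>n$ or $i\in\bm u$.
If $i\le n$ and $i\notin Z$, the correction makes the two registers agree at $i$, and so does not raise $\tau$.
By (B),
\begin{equation}
    \text{every wrong bit of the passive register lies in }Z\setminus\bm u.
    \label{eq:wrong}
\end{equation}

Next we show that $\bm u=\bm u^*$.
When $|\bm u|$ grows from $j$ to $j+1$, the second term of Eq.~\eqref{eq:tau} changes by $2(j-r)/n^2$.
If $|\bm u|\le r$ and $\bm u\ne\bm u^*$, there is a position in $\bm u^*\setminus\bm u$, and adding it to the mask does not raise $\tau$.
If $|\bm u|\ge r+1$, there is a position $i\in\bm u\setminus\bm u^*$.
At this position the active register is right because $i\notin Z$, and the passive one is right by Eq.~\eqref{eq:wrong}.
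So removing $i$ from the mask does not raise $\tau$.
Both cases contradict (B).

Thus $\bm u=\bm u^*\supseteq Z$, and Eq.~\eqref{eq:wrong} shows that the passive register equals $\bm y^\omega$.
Also $\bm v=\omega$ by (B), since $S$ does not depend on $\bm v$.
If $\mu=0$, flipping the selector would lower $S$ by $\rho(\bm z)+1/(2m)$, so $\mu=1$.
Flipping the selector then changes $S$ by $1/(2m)-\rho(\bm y)$.
Since $\rho(\bm y)$ is a multiple of $1/m$, condition (A) forces $\rho(\bm y)=0$.
By Lemma~\ref{lem:cert} we have $\bm y=\bm y^\omega$, so $Z=\emptyset$ and $\bm x=\bm x^\omega$.
There $S=G=0$.
\end{proof}

The next property provides the barriers.
We need it for fractional configurations, because each neuron will later be replaced by a population.
We write $d_\omega(\bm p)$ for the mean of $d_\omega(\bm y)$ over independent bits with means $\bm p$.

\begin{Property}\label{prop:barrier}
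Let $\omega\in\Omega$, and let $\bm p$ assign a value in $[0,1]$ to each core neuron.
If $7r\le d_\omega(\bm p)\le9r$, then $S(\bm p)\ge\theta$.
\end{Property}
\begin{proof}
Consider first a binary configuration with $S_0<2\theta$, and note that $2\theta\le(r/n)^2<\frac14$.
By Lemma~\ref{lem:cert}, the first $n$ bits of its active register are within distance $r$ of a codeword $c(\omega')$.
By Eq.~\eqref{eq:tau}, the registers disagree on at most $r$ unmasked positions among the first $n$, and $|\bm u|\le2r$.
Hence $d_{\omega'}(\bm y)\le4r$, whichever register is active.
Since distinct codewords are more than $16r$ apart, either $d_\omega(\bm y)\le4r$ or $d_\omega(\bm y)\ge12r$.

Now draw independent bits with means $\bm p$.
The variance of $d_\omega(\bm y)$ is at most $n/4$.
By Chebyshev's inequality, $4r<d_\omega(\bm y)<12r$ with probability at least $1-n/(36r^2)\ge\frac12$.
On this event $S_0\ge2\theta$, so $S_0(\bm p)\ge\theta$.
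As $S_0$ does not involve $\lambda$, we get $S(\bm p)=p_\lambda S_0(\bm p)+(1-p_\lambda)\theta\ge\theta$.
\end{proof}

We turn to the second stage.
From here on $\bm x$ denotes the core and controller neurons together, and $M$ is their number.
Note that $M\ge s$ and that $M$ does not depend on $\varepsilon$.
The energy $U$ has bounded degree, bounded norm and resolution $\varepsilon$.
Since $1/\varepsilon$ is polynomial and $s$ is large, the coefficients of $U/\varepsilon$ are integers of at most $M$ bits.

\begin{Property}\label{prop:layers}
There are an absolute constant $C$, a quadratic energy $F(\bm x,\bm w)$ and a map $\bm w(\bm x)$, constructible in polynomial time, such that:
\begin{itemize}
\item[(i)] $F(\bm x,\bm w)\ge U(\bm x)$, with equality if and only if $\bm w=\bm w(\bm x)$. Exactly half of the neurons are on in $(\bm x,\bm w(\bm x))$.
\item[(ii)] In every local minimum of $F$ we have $\bm w=\bm w(\bm x)$, and $\bm x$ is a local minimum of $U$. This remains true if $\bm v$ and $\lambda$ are clamped in both energies.
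\item[(iii)] The couplings of $F$ form a bipartite graph, with all of $\bm x$ on one side.
\item[(iv)] $F$ has $N_1\le M^C$ neurons, norm at most $C$, and resolution $\varepsilon/M'$ for an integer $M'\le M^C$. Each visible neuron has load at most $C\varepsilon\|G\|$.
\end{itemize}
\end{Property}
\begin{proof}
Write $U=\text{const}-\sum_\gamma J_\gamma[\gamma\text{ holds at }\bm x]$, where each $\gamma$ prescribes the values of at most $q+2$ bits and each $J_\gamma$ is a positive multiple of $\varepsilon$.
A monomial with a negative coefficient already has this form.
A monomial with a positive coefficient is replaced by one minus the sum of the indicators of the other assignments of its bits.
Let $\nu_\gamma(\bm x)$ be the number of bits that violate $\gamma$, which is an affine function.
As in the standard reduction to pair interactions~\cite{freedman}, we introduce one neuron $h_\gamma$ per term and set
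\begin{equation}
    F_0(\bm x,\bm h)=\text{const}+\sum_\gamma J_\gamma h_\gamma\big(\nu_\gamma(\bm x)-1\big).
\end{equation}
The optimal $h_\gamma$ is $1$ if $\nu_\gamma=0$, is $0$ if $\nu_\gamma\ge2$, and is arbitrary if $\nu_\gamma=1$.
Hence $\min_{\bm h}F_0=U$.

Badly resolved ties could create local minima, so we resolve them in favour of a downhill move.
Order the neurons of $\bm x$ with $\bm v$ and $\lambda$ last.
Let $\bm x^+$ be obtained by flipping the first neuron whose flip lowers $U$, with $\bm x^+=\bm x$ if there is none.
Define
\begin{equation}
    h_\gamma(\bm x)=[\gamma\text{ holds at }\bm x\text{ or at }\bm x^+].
\end{equation}
If $h_\gamma(\bm x)=1$ then $\nu_\gamma\le1$ at both points, and otherwise $\nu_\gamma\ge1$ at both points.
So this choice is optimal at both:
\begin{equation}
    F_0(\bm x,\bm h(\bm x))=U(\bm x),\qquad F_0(\bm x^+,\bm h(\bm x))=U(\bm x^+).
    \label{eq:both}
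\end{equation}

The change of $U/\varepsilon$ under a given flip is a sum of $M^{O(1)}$ integers of at most $M$ bits, each determined by boundedly many bits of $\bm x$.
Carry-save addition finds the sign of such a sum with two-input gates in depth $O(\log M)$~\cite{wegener}.
Therefore each $h_\gamma(\bm x)$ is computed by a tree of two-input gates of height at most $\ell=O(\log M)$, and hence of size $M^{O(1)}$.

Consider a gate of such a tree, with Boolean function $\psi$.
Its inputs $o_1,o_2$ are neurons of $\bm x$ or outputs of its children.
We give it an output neuron $o$, four neurons $t_{ij}$, and the penalty
\begin{equation}
    \Pi=1+\sum_{i,j\in\{0,1\}}t_{ij}\Big(2[o_1\ne i]+2[o_2\ne j]-1+\tfrac12[o\ne\psi(i,j)]\Big).
\end{equation}
The gate is \emph{correct} if $t_{ij}=[(o_1,o_2)=(i,j)]$ for all $i,j$ and $o=\psi(o_1,o_2)$.
In that case $\Pi=0$.
Otherwise, flipping a wrong $t_{ij}$, or flipping $o$ if all $t_{ij}$ are right, lowers $\Pi$ by at least $\frac12$.
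In particular $\Pi\ge0$.
Flipping $o$ changes the penalty of the parent gate by at most $8$.

Let $F_1$ be the sum of $F_0$, a term $\eta\,20^{-k}\Pi$ for each gate of height $k$, and a term $\eta\,20^{-\ell-1}[h_\gamma\ne o_\gamma]$ for each $\gamma$, where $o_\gamma$ is the output of the tree of $\gamma$.
We choose $\varepsilon/\eta$ to be an integer of size $M^{O(1)}$ such that the added terms have total norm below $\varepsilon/2$.

Suppose that no flip outside $\bm x$ lowers $F_1$.
Since $\frac8{20}<\frac12$, every gate is correct, and so $o_\gamma=h_\gamma(\bm x)$.
If $\nu_\gamma\ne1$, then $h_\gamma$ has its unique optimal value for $F_0$, because correcting it would gain at least $\varepsilon$.
If $\nu_\gamma=1$, then $h_\gamma$ feels only its coupling to $o_\gamma$.
In both cases $h_\gamma=h_\gamma(\bm x)$.
So the new neurons are determined by $\bm x$, and $F_1=U(\bm x)$.
This applies in particular to any minimiser of $F_1$ at fixed $\bm x$, which is therefore unique.
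If moreover some unclamped flip lowers $U$, then $\bm x\to\bm x^+$ is such a flip, by our ordering.
By Eq.~\eqref{eq:both} it lowers $F_0$ by at least $\varepsilon$, and so it lowers $F_1$.
This proves (ii) and the first sentence of (i) for $F_1$.

Finally, we attach to every neuron a new partner, with a penalty $\eta'$ when the two are equal.
We take $\eta'$ to be the resolution of $F_1$ divided by an integer of size $M^{O(1)}$, at least two, such that these terms have total norm below $\varepsilon/2$.
This defines $F$.
A partner that cannot lower $F$ is opposite to its neuron, and any flip that lowers $F_1$ also lowers $F$.
Hence (i) and (ii) hold for $F$.

For (iii), put $\bm x$ and the gate outputs on one side, and the neurons $h_\gamma$ and $t_{ij}$ on the other.
Each partner goes to the side opposite to its neuron.
For (iv), passing from $U$ to $F_0$ multiplies the norm and the loads of $\bm x$ by at most a constant, and the later terms add at most $\varepsilon$.
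The visible neurons enter $U$ only through $\varepsilon G$.
The bounds on size and resolution follow from $20^\ell=M^{O(1)}$.
\end{proof}

We now fix $\varepsilon$ small enough that also $C\varepsilon\|G\|\le M^{-C}$.
Each visible neuron then has load at most $1/N_1$.

Some neurons of $F$, such as the switch, carry a finite fraction of the norm, and a single error on them could destroy a memory.
The third stage removes this weakness.
Let $L_i$ be the load of neuron $i$ in $F$, and let $n_i$ be the smallest power of two with $n_i\ge\max(1,L_iN_1)$.
We replace neuron $i$ by $n_i$ \emph{clones}, and denote by $p_i$ the fraction of them that are on.
Visible neurons have $n_i=1$.
The final energy is
\begin{equation}
    \mathcal E=F(\bm p)+\varepsilon_1\sum_{i=1}^{N_1}p_i,\qquad \varepsilon_1=\frac{\theta g_1}{N_1},\qquad g_1=\frac{\varepsilon}{M'\max_in_i^2}.
    \label{eq:final}
\end{equation}
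As a function of the clones, $F(\bm p)$ is quadratic and bipartite, and has resolution $g_1$.
A configuration is \emph{unanimous} if all $p_i$ are $0$ or $1$.

\begin{Property}\label{prop:clones}
Every flip changes $\mathcal E$, and a flip that lowers $\mathcal E$ does not raise $F(\bm p)$.
Every local minimum of $\mathcal E$ is unanimous, and its $\bm p$ is a local minimum of $F$.
This remains true when $\bm v$ is clamped and all clones of $\lambda$ are clamped to $0$.
\end{Property}
\begin{proof}
A flip changes the first term of $\mathcal E$ by a multiple of $g_1$, and the second term by a non-zero amount of modulus less than $g_1$.
This proves the first sentence, and shows that a flip that lowers $F(\bm p)$ also lowers $\mathcal E$.
Since $\mathcal E$ is affine in $p_i$, all clones of neuron $i$ feel the same field.
This field is not zero, so in a local minimum they all have the same value.
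In a unanimous configuration, flipping one clone of $i$ changes $F(\bm p)$ by $1/n_i$ times the change of $F$ under the flip of $i$.
So no unclamped flip lowers $F$.
\end{proof}

We can now state the main result.

\begin{theorem}\label{thm:memory}
There is an absolute constant $\delta>0$ for which the following holds.
Let $D$ be a retrieval rule on $V$ bits, with data set $\Omega$, computed by a circuit of size $s$.
In time polynomial in $s$ one can construct a deep BM with $V$ visible neurons, two hidden layers and integer parameters, whose $N$ and $\Lambda$ are polynomial in $s$.
It has patterns $\bm\xi^\omega$ with visible part $\omega$, one for each $\omega\in\Omega$, such that:
\begin{itemize}
\item[(a)] The local minima are exactly the patterns, and they all have the same energy $E_0$. Every flip changes the energy, and every descent has at most $\Lambda N$ steps.
\item[(b)] Every sequence of single flips between two different patterns visits a configuration of energy at least $E_0+2\delta\Lambda N$.
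\item[(c)] Every descent from a configuration that differs from $\bm\xi^\omega$ in fewer than $\delta N$ neurons, visible or hidden, ends at $\bm\xi^\omega$.
\item[(d)] There is a fixed set $\Gamma$ of hidden neurons with the following property. Clamp the visible neurons to any cue $\bm v$ and those of $\Gamma$ to $-1$, and run any descent from any state of the others. Then release the clamps and run any descent. The result is $\bm\xi^{D(\bm v)}$.
\end{itemize}
\end{theorem}
\begin{proof}
We work with $\mathcal E$ and rescale it at the end.
The first hidden layer is the side of the bipartite graph that does not contain $\bm v$, and the second is the rest of the other side.
To obtain $\bm\xi^\omega$, we complete $\bm x^\omega$ with the controller state of Property~\ref{prop:controller}, append $\bm w(\bm x)$, and copy each value to all its clones.

(a) By Properties~\ref{prop:clones}, \ref{prop:layers}, \ref{prop:minima} and \ref{prop:controller}, every local minimum is a pattern.
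Each pattern has $F=0$ and $\sum_ip_i=N_1/2$, and therefore energy $\mathcal E_0=\varepsilon_1N_1/2\le\theta/2$.
A ground state is a local minimum, so it is a pattern.
Hence all patterns are ground states, and in particular local minima.

(b) Along a path from $\bm\xi^\omega$ to another pattern, $d_\omega(\bm p)$ goes from $0$ to more than $16r$ in steps of at most one.
So at some point it lies in $[7r,9r]$.
The inequalities $F\ge U\ge S$ hold on binary configurations, and extend to fractional ones by averaging.
Property~\ref{prop:barrier} then gives
\begin{equation}
    \mathcal E\ge F(\bm p)\ge\theta\qquad\text{whenever}\qquad 7r\le d_\omega(\bm p)\le9r.
    \label{eq:band}
\end{equation}
The barrier above $\mathcal E_0$ is thus at least $\theta/2$.
It remains to compare it with $\Lambda N$.
Since $\sum_iL_i\le2C$, we have $N=\sum_in_i\le(1+4C)N_1$.
Each clone of $i$ has load at most $(L_i+\varepsilon_1)/n_i\le2/N_1$.
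After the substitution $x=(1+\sigma)/2$, the quantity $|b_i|+\sum_j|W_{ij}|$ is at most half of the load.
Therefore $\Lambda N\le1+4C$, and (b) holds with $\delta=\theta/(4+16C)$.

(c) Join $\bm\xi^\omega$ to the starting configuration by a shortest path, and continue along the descent.
Since a flip changes the energy by at most $2\Lambda$, the whole path stays below $\mathcal E_0+2\delta\Lambda N$.
It ends at a pattern by (a), and this pattern is $\bm\xi^\omega$ by (b).

(d) Let $\Gamma$ be the clones of $\lambda$, and let $\omega=D(\bm v)$.
By Properties~\ref{prop:clones}, \ref{prop:layers} and \ref{prop:minima}, the first descent ends in a unanimous configuration $(\bm x,\bm w(\bm x))$ with $F=\theta$ and $d_\omega=0$.
This is not a pattern, so the second descent has a first step, which must flip a released neuron.
That neuron cannot be visible.
Indeed, a visible flip leaves $S=\theta$ and destroys the balance between on and off neurons in Property~\ref{prop:layers}(i), so it gives $F>U\ge\theta$.
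Hence the first step turns on a clone of $\lambda$.
This raises the second term of Eq.~\eqref{eq:final}, so it must lower $F(\bm p)$ strictly below $\theta$.
By Property~\ref{prop:clones}, $F(\bm p)$ stays below $\theta$.
By Eq.~\eqref{eq:band}, $d_\omega(\bm p)$ never reaches $7r$, so the descent ends at $\bm\xi^\omega$.

In terms of spins, the parameters of $\mathcal E$ are multiples of $\varepsilon_1/(4\max_in_i)$, whose inverse is an integer of polynomial size.
We multiply $\mathcal E$ by this integer and drop the additive constant, which affects none of the statements proved so far.
Each flip now changes the energy by at least $2$, and $|E|\le\Lambda N$, so a descent has at most $\Lambda N$ steps.
\end{proof}

Since no flip is neutral, the patterns can be reweighted without affecting the dynamics.
We consider distributions on $\Omega$ of the form
\begin{equation}
    P_{\rm data}(\omega)\propto\exp\Big(-\sum_j\kappa_j\varphi_j(\omega)\Big),
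    \label{eq:data}
\end{equation}
where the $\kappa_j$ are real and the $\varphi_j$ take values in $\{0,1\}$.
For example, the $\varphi_j$ may be the binary digits of a target energy.

\begin{theorem}\label{thm:representing}
Suppose that one circuit of size $s$ computes $D$ and all the $\varphi_j$.
Then the machine of Theorem~\ref{thm:memory} can be chosen so that, for every $0<\Delta<1$, a rescaling and a change of hidden biases bring its visible distribution within total variation distance $\Delta$ of $P_{\rm data}$.
The local minima and the descents, clamped or not, are unchanged.
\end{theorem}
\begin{proof}
Add gates for $\varphi_j\circ\mathrm{Dec}$ to the circuit in the proof of Lemma~\ref{lem:cert}.
For each $j$ there is then a hidden bit $x_j$ that equals $\varphi_j(\omega)$ in every pattern $\bm\xi^\omega$.
Let $\kappa=\sum_j|\kappa_j|$ and $B=\kappa+N+\ln(1/\Delta)$, and use the energy $BE+\sum_j\kappa_jx_j$.
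A flip changes the first term by at least $B$ in modulus and the second by at most $\kappa<B$, so the descents are those of $E$.
Conditioned on being in a pattern, the visible distribution is exactly $P_{\rm data}$.
Any other configuration has $E\ge E_0+1$, so these configurations have total probability at most $2^Ne^{-B+\kappa}\le\Delta$.
\end{proof}

In Ref.~\cite{source}, the weight between each visible neuron $j$ and each neuron $\alpha$ of the adjacent hidden layer is a Hebbian sum over the stored patterns,
\begin{equation}
    W_{j\alpha}=A\sum_{\omega\in\Omega}\xi^\omega_j\xi^\omega_\alpha.
    \label{eq:hebb}
\end{equation}
Our last result shows that this form is incompatible with Theorem~\ref{thm:memory}, even for a data set that has a circuit of linear size.
We return to spin variables.

\begin{theorem}\label{thm:hebb}
Let $\bm v^*=(1,-1,1,\dots,1)$ and $\Omega=\{\bm v:v_1=v_2\}\cup\{\pm\bm v^*\}$.
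Consider a BM with one pattern $\bm\xi^\omega$ of visible part $\omega$ for each $\omega\in\Omega$.
Suppose that the visible neurons are coupled only to a layer of $H$ hidden neurons, with the weights of Eq.~\eqref{eq:hebb}.
The biases and all other weights are arbitrary.
If in every pattern each visible neuron is aligned with a local field of modulus at least one, then $H\Lambda^2>2^{V-2}$.
\end{theorem}
\begin{proof}
Let $\phi_j^\omega=\sum_\alpha W_{j\alpha}\xi_\alpha^\omega+b_j$, so that $\omega_j\phi^\omega_j\ge1$.
We sum this inequality over $\Omega$ for $j=1$.
Since $\sum_\omega\omega_1=0$, the bias drops out, and
\begin{equation}
    |\Omega|\le A\sum_\alpha\Big(\sum_\omega\omega_1\xi^\omega_\alpha\Big)^2.
\end{equation}
Hence $A>0$ and $A|\Omega|\le\sum_\alpha W_{1\alpha}^2\le\Lambda^2$.
Only the two exceptional patterns distinguish the first two visible neurons, so $W_{1\alpha}-W_{2\alpha}=2A(\xi_\alpha^{\bm v^*}-\xi_\alpha^{-\bm v^*})$.
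The difference $\phi_1^\omega-\phi_2^\omega$ is at least $2$ at $\omega=\bm v^*$ and at most $-2$ at $\omega=-\bm v^*$.
Subtracting these two inequalities gives
\begin{equation}
    4\le2A\sum_\alpha\big(\xi_\alpha^{\bm v^*}-\xi_\alpha^{-\bm v^*}\big)^2\le8AH.
\end{equation}
Therefore $2H\Lambda^2\ge|\Omega|>2^{V-1}$.
\end{proof}
The hypothesis on the fields holds for strict local minima of any machine with integer parameters.
So a Hebbian machine of this kind needs exponentially many neurons or exponentially fine weights, whatever its depth.

\section{Discussion}\label{sec:discussion}
We now describe the data to which the theorems apply, what remains true at positive temperature, and which hypotheses are necessary.

\subsection{Structured and unstructured data}
Any non-empty set with a small membership circuit has a small retrieval rule, which sends all non-members to one fixed member.
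Thus the permutation matrices, the spanning trees of a graph or the words of a linear code can be the exact set of memories of a machine with polynomially many neurons.
For a code with an efficient decoder, the rule can be that decoder.

Data produced by a generative circuit $\mathcal G$ are covered even if membership is hard to test.
One applies Theorem~\ref{thm:representing} to the rule $(\bm v,\text{seed})\mapsto(\mathcal G(\text{seed}),\text{seed})$ with uniform probabilities, and counts the seed neurons as part of the second hidden layer.
There is then one local minimum per seed, and the visible distribution approximates the output distribution of $\mathcal G$.

For an unstructured list of data points, $D$ can be the nearest-neighbour rule, and the $\varphi_j$ can be the indicators of the points.
This gives arbitrary positive probabilities with a machine of size polynomial in $V$ and $|\Omega|$, without any symmetry assumption on $\Omega$.
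Every cue then retrieves a closest data point.

In all these cases the map $\omega\mapsto\bm\xi^\omega$ is computable in polynomial time.
So the pattern-guided sampling of Refs.~\cite{rapid,source} remains available: completing a sample of $P_{\rm data}$ to its pattern gives a sample of the whole machine of Theorem~\ref{thm:representing}, up to error $\Delta$.

\subsection{Valleys and memory at positive temperature}
Fix any energy level strictly between $E_0$ and $E_0+2\delta\Lambda N$.
The configurations below it form exactly $|\Omega|$ connected components under single flips.
Indeed, each component contains a pattern by Theorem~\ref{thm:memory}(a), and only one by Theorem~\ref{thm:memory}(b).

These valleys hold their content at a temperature that, in units of $\Lambda$, does not depend on the size of the machine.
Start at $\bm\xi^\omega$ and apply single-neuron Gibbs updates, in any order fixed in advance, at inverse temperature $\beta\ge1/(\delta\Lambda)$.
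The probability of being at $\bm\sigma$ is always at most $e^{-\beta(E(\bm\sigma)-E_0)}$, because this is true initially and each update preserves the Boltzmann weights.
At any given time, the probability of being at or above the barrier is then at most $2^Ne^{-2N}\le e^{-N}$.
Hence after $t$ updates, with probability at least $1-te^{-N}$, every descent from the current state restores $\bm\xi^\omega$ exactly.

This statement concerns storage only.
The couplings that tilt the plateaus are smaller than $\Lambda$ by a polynomial factor.
We therefore do not claim that the dynamics at such a temperature finds a valley quickly from an arbitrary start.

\subsection{Necessity of the hypotheses}
A small circuit is necessary.
If a machine with integer parameters implements $D$ as in Theorem~\ref{thm:memory}(d), both descents have at most $\Lambda N$ steps.
Simulating them, always flipping the first neuron that lowers the energy, computes $D$ by a circuit of size polynomial in $N$ and $\Lambda$.
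So a family of retrieval rules has machines of polynomial size and weights with properties (a)--(d) if and only if it has circuits of polynomial size.

The second hidden layer is also necessary, by the argument of Martens \textit{et al.}~\cite{martens}.
In a restricted BM, the minimum of the energy over the hidden neurons is $-\sum_jb_jv_j-\sum_\alpha|b_\alpha+\sum_jW_{j\alpha}v_j|$.
With integer parameters, each modulus is a sum of $2\Lambda$ threshold functions.
The visible parts of the ground states are therefore recognised by a depth-two threshold circuit of size and weights polynomial in $N$ and $\Lambda$.
The inner product modulo two has no such circuits of polynomial size and weights~\cite{hajnal}, although it has Boolean circuits of linear size.

Finally, some action on the hidden neurons, like the clamping of $\Gamma$, is needed to load a cue.
As soon as $V<\delta N$, property (c) says that a stored pattern overrules any change made to the visible layer alone.

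\section{Summary and outlook}\label{sec:summary}
We have shown that every efficiently retrievable data set is the exact set of memories of a deep BM of polynomial size and weights.
The machine has no spurious states, its barriers are extensive, and it corrects a fixed fraction of errors anywhere in the network.
This confirms the expectation of Ref.~\cite{source} that depth allows full control of the local minima with far fewer neurons than data points, and it removes the problem of small basins.
It does so with weights that are not Hebbian sums over the stored patterns, and Theorem~\ref{thm:hebb} shows that this is unavoidable.

The result is one of principle.
The constant $\delta$ inherited from probabilistically checkable proofs is very small, the polynomials are large, and the weights are compiled from a circuit instead of being learnt from samples.
It remains open whether the number of neurons can be made nearly linear in $s$, whether retrieval from an arbitrary start can be fast at a fixed temperature, and whether a training rule can find landscapes of this kind for natural classes of data.

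\begin{thebibliography}{99}
\bibitem{hopfield} J. J. Hopfield, Neural networks and physical systems with emergent collective computational abilities, Proc. Natl. Acad. Sci. USA \textbf{79}, 2554 (1982).
\bibitem{ackley} D. H. Ackley, G. E. Hinton, and T. J. Sejnowski, A learning algorithm for Boltzmann machines, Cogn. Sci. \textbf{9}, 147 (1985).
\bibitem{amit} D. J. Amit, H. Gutfreund, and H. Sompolinsky, Storing infinite numbers of patterns in a spin-glass model of neural networks, Phys. Rev. Lett. \textbf{55}, 1530 (1985).
\bibitem{rapid} A. Pozas-Kerstjens, G. Mu\~noz-Gil, E. Pi\~nol, M. \'A. Garc\'ia-March, A. Ac\'in, M. Lewenstein, and P. R. Grzybowski, Efficient training of energy-based models via spin-glass control, Mach. Learn.: Sci. Technol. \textbf{2}, 025026 (2021).
\bibitem{source} P. R. Grzybowski, A. Jankiewicz, E. Pi\~nol, D. Cirauqui, D. H. Grzybowska, P. M. Petrykowski, M. \'A. Garc\'ia-March, M. Lewenstein, G. Mu\~noz-Gil, and A. Pozas-Kerstjens, Universal representation by Boltzmann machines with Regularised Axons, arXiv:2310.14395 (2023).
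\bibitem{leroux} N. Le Roux and Y. Bengio, Representational power of restricted Boltzmann machines and deep belief networks, Neural Comput. \textbf{20}, 1631 (2008).
\bibitem{martens} J. Martens, A. Chattopadhyay, T. Pitassi, and R. Zemel, On the representational efficiency of restricted Boltzmann machines, in \textit{Advances in Neural Information Processing Systems 26} (2013).
\bibitem{cubitt} G. De las Cuevas and T. S. Cubitt, Simple universal models capture all classical spin physics, Science \textbf{351}, 1180 (2016).
\bibitem{dbm} R. Salakhutdinov and G. Hinton, Deep Boltzmann machines, in \textit{Proceedings of AISTATS} (2009).
\bibitem{reinhart} T. Reinhart and G. De les Coves, Going deep, reaching further: What can Boltzmann machines efficiently represent?, arXiv:2610.39731 (2026).
\bibitem{krotov} D. Krotov and J. J. Hopfield, Dense associative memory for pattern recognition, in \textit{Advances in Neural Information Processing Systems 29} (2016).
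\bibitem{demircigil} M. Demircigil, J. Heusel, M. L\"owe, S. Upgang, and F. Vermet, On a model of associative memory with huge storage capacity, J. Stat. Phys. \textbf{168}, 288 (2017).
\bibitem{krotov2021} D. Krotov and J. J. Hopfield, Large associative memory problem in neurobiology and machine learning, in \textit{Proceedings of ICLR} (2021).
\bibitem{kafraj} M. Shafiei Kafraj, D. Krotov, and P. E. Latham, A biologically plausible dense associative memory with exponential capacity, arXiv:2601.00984 (2026).
\bibitem{hillar} C. J. Hillar and N. M. Tran, Robust exponential memory in Hopfield networks, J. Math. Neurosci. \textbf{8}, 1 (2018).
\bibitem{chaudhuri} R. Chaudhuri and I. Fiete, Associative content-addressable networks with exponentially many robust stable states, arXiv:1704.02019 (2017).
\bibitem{orponen} P. Orponen, The computational power of discrete Hopfield nets with hidden units, Neural Comput. \textbf{8}, 403 (1996).
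\bibitem{krentel} M. W. Krentel, On finding and verifying locally optimal solutions, SIAM J. Comput. \textbf{19}, 742 (1990).
\bibitem{schaffer} A. A. Sch\"affer and M. Yannakakis, Simple local search problems that are hard to solve, SIAM J. Comput. \textbf{20}, 56 (1991).
\bibitem{hirahara} S. Hirahara and N. Ohsaka, Probabilistically checkable reconfiguration proofs and inapproximability of reconfiguration problems, in \textit{Proceedings of STOC} (2024).
\bibitem{guruswami} V. Guruswami, Karthik C. S., P. Manurangsi, X. Ren, and K. Wu, On inapproximability of reconfiguration problems: PSPACE-hardness and some tight NP-hardness results, arXiv:2312.17140.
\bibitem{spielman} D. A. Spielman, Linear-time encodable and decodable error-correcting codes, IEEE Trans. Inf. Theory \textbf{42}, 1723 (1996).
\bibitem{bghsv} E. Ben-Sasson, O. Goldreich, P. Harsha, M. Sudan, and S. Vadhan, Robust PCPs of proximity, shorter PCPs, and applications to coding, SIAM J. Comput. \textbf{36}, 889 (2006).
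\bibitem{dinur} I. Dinur and O. Reingold, Assignment testers: Towards a combinatorial proof of the PCP theorem, SIAM J. Comput. \textbf{36}, 975 (2006).
\bibitem{chen} L. Chen and R. R. Williams, Stronger connections between circuit analysis and circuit lower bounds, via PCPs of proximity, in \textit{Proceedings of the 34th Computational Complexity Conference} (2019).
\bibitem{freedman} D. Freedman and P. Drineas, Energy minimization via graph cuts: Settling what is possible, in \textit{Proceedings of CVPR} (2005).
\bibitem{wegener} I. Wegener, \textit{The Complexity of Boolean Functions} (Wiley--Teubner, 1987).
\bibitem{hajnal} A. Hajnal, W. Maass, P. Pudl\'ak, M. Szegedy, and G. Tur\'an, Threshold circuits of bounded depth, J. Comput. Syst. Sci. \textbf{46}, 129 (1993).
\end{thebibliography}

\end{document}
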